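# A Nearly Optimal Sampling Method for the Values of Continuous Linear Programs with Nonnegative Constant Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract—** We ask whether finding the optimal value of a continuous linear program is as hard as global minimization or as easy as integration. The cost is the number $N$ of evaluations of the data; arithmetic is not counted. Consider a fixed program with nonnegative constant matrices, in which every variable consumes some resource, with a nonnegative right-hand side and data of Hölder smoothness $r$. We prove that the least randomized error lies between constant multiples of $N^{-r-1/2}$ and $N^{-r-1/2+\varepsilon}$, for every $\varepsilon>0$. This is the exponent of integration, while the deterministic order is $N^{-r}$. No uniqueness or nondegeneracy is assumed. If the integral term has a negative coefficient, then even with one variable randomization cannot beat $N^{-r}$, the order of global minimization. The upper bound follows from a sampling theorem for multistage convex programs of fixed state dimension.

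**Keyword—** Continuous linear program; Monte Carlo method; Information-based complexity; Young integral

## 1. INTRODUCTION

Let $T>0$, let $B$ and $K$ be constant matrices with $d$ columns, and let $f$ and $g$ be vector functions on $[0,T]$. We study the bottleneck problem of [Bellman (1957)]:

$$
\begin{aligned}
(CLP):\quad&\text{maximize}&&\int_0^T f(t)\cdot x(t)\,dt\\
&\text{subject to}&&Bx(t)-\int_0^tKx(s)\,ds\le g(t)\quad\text{a.e.},\\
&&&x\in L^\infty([0,T];\mathbb R^d),\quad x\ge0 .
\end{aligned}
$$

Its duality theory goes back to [Tyndall (1965), Levinson (1966)]. With one variable and one constraint, $B=\beta$ and $K=\gamma$, it is the simple continuous linear program $(SP)$.

[Wen et al. (2009)] solved $(SP)$ by a recurrence whose inputs are the global minima of $f$ and $g$ on $N$ subintervals. [Wen (2009)] replaced the minima by midpoint values and obtained an error $O(1/N)$ for Lipschitz data. This removes global minimization from the method. We ask whether its difficulty is also absent from the problem.

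Deterministic rates cannot decide this, since for smoothness $r$ both minimization and integration have optimal error of order $N^{-r}$. Random sampling separates them. It improves integration to $N^{-r-1/2}$ and leaves the order of minimization unchanged [Bakhvalov (1959), Novak (1988)].

Let $e^{\rm ran}(N)$ be the least worst-case root-mean-square error for the optimal value, over randomized methods that evaluate $(f,g)$ at no more than $N$ points. Define $e^{\rm det}(N)$ likewise for deterministic methods. Our main result, Theorem 2, assumes that $B,K,g\ge0$ and that $B$ has no zero column. For every such fixed $B,K,T$, data in a Hölder ball of order $r$, and every $\varepsilon>0$, it gives

$$
C^{-1}N^{-r-1/2}\le e^{\rm ran}(N)\le C_\varepsilon N^{-r-1/2+\varepsilon}.
$$

For Lipschitz data the error thus falls from $N^{-1}$ to $N^{-3/2+\varepsilon}$. The sign condition matters: Theorem 3 shows that $e^{\rm ran}(N)\ge C^{-1}N^{-r}$ for $(SP)$ with $\beta>0>\gamma$. These results count evaluations only, and we claim no bound on running time.

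The methods for $(CLP)$ that we know of are deterministic; see [Buie and Abrham (1973), Wen et al. (2010), Bampou and Kuhn (2012)]. A gain of $1/2$ from randomization is known for initial value problems [Kacewicz (2006), Heinrich and Milla (2008)]. The recurrence for $(SP)$ resembles such a problem, but a general $(CLP)$ has no comparable recurrence. Its optimality conditions form a two-point boundary problem with a multivalued right-hand side. Moreover, the optimizer can bend toward the sampled values, so sampling errors need not cancel. [Javeed and Milz (2026)] exhibit a related accumulation of errors in sampled Bellman recursions.

We prove a more general result, Theorem 1. Take a convex program with $n$ stages, bounded states of fixed dimension, and Lipschitz constants polynomial in $n$. If each stage cost is known within $1$, then reading $N$ stages on average determines the value within $n^{1+\varepsilon}/\sqrt N$ with high probability. Apart from $n^\varepsilon$, this is the error for a plain sum of $n$ numbers.

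Two earlier results are close in spirit. [Syed and Wang (2023)] nearly attain the Monte Carlo rate for nested Lipschitz expectations of fixed depth, at a cost exponential in the depth. Here the number of nested minimizations is unbounded. [Newman (2002)] tests read-once branching programs of width $w$ at distance $\delta$ with $(2^w/\delta)^{O(w)}$ queries. His induction on the width resembles our induction on the dimension, but our exponent does not grow with the dimension. We also use the inequality of [Young (1936)] and multilevel sampling [Giles (2008), Rhee and Glynn (2015)].

Section 2 converts $(CLP)$ to a multistage program and collects two tools. Section 3 gives the method and the lower bounds.

We write $V(CLP)$ for the optimal value, $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ for the supremum norm of a function. The constant $C$ may change from line to line.

## 2. PRELIMINARY RESULTS

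For $r>0$, let $H^r$ consist of the functions on $[0,T]$ whose derivatives of orders $0,\dots,\lceil r\rceil-1$ are bounded by $1$, the last being Hölder continuous with exponent $r-\lceil r\rceil+1$ and constant $1$.

**Assumption 1.**

(1) $B$ and $K$ have nonnegative entries, and every column of $B$ has a positive entry.

(2) $g\ge0$, and all components of $f$ and $g$ belong to $H^r$.

Let $\beta$ be the smallest positive entry of $B$ and $\gamma$ the largest row sum of $K$. Put $E=\beta^{-1}e^{\gamma T/\beta}$, $U=[0,E]^d$, and

$$
\ell(f,g,y,x)=-f\cdot x+dE\max_i\,(Bx-Ky-g)_i^+ .
$$

For $x\in U$, this function is convex in $(y,x)$ and uniformly Lipschitz in $(f,g,y)$. The next proof restores feasibility by subtracting a growing correction, as [Wen (2009)] does for $(SP)$.

**Lemma 1. (Exact penalty)** Under Assumption 1,

$$
-V(CLP)=\inf\Big\{\int_0^T\ell(f,g,y,x)\,dt:\ x(t)\in U,\ y(t)=\int_0^tx\Big\}.
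$$

**Proof.** A feasible $x$ satisfies $\beta\max_jx_j(t)\le1+\gamma\int_0^t\max_jx_j$. By Gronwall's inequality it takes values in $U$.

Conversely, let $x$ take values in $U$, and put $\varrho=\max_i(Bx-Ky-g)_i^+$. Define $\vartheta\ge0$ by $\beta\vartheta(t)=\varrho(t)+\gamma\int_0^t\vartheta$, and set $x_j'=(x_j-\vartheta)^+$ and $y'(t)=\int_0^tx'$. If $(Bx')_i=0$, then $x'$ satisfies constraint $i$. Otherwise

$$
(Bx')_i\le(Bx)_i-\beta\vartheta\le g_i+(Ky)_i-\gamma\int_0^t\vartheta\le g_i+(Ky')_i .
$$

Thus $x'$ is feasible. Since $\int_0^T\vartheta\le E\int_0^T\varrho$, replacing $x$ by $x'$ loses at most $dE\int_0^T\varrho$ in the objective. ∎

Divide $[0,T]$ into $n$ equal parts with nodes $t_i$. Let $\Lambda$ be $T$ times the Lipschitz constant of $\ell$ in $y$. For $y,y'\in[0,ET]^d$, define

$$
c_i(y,y')=\inf_{x(\cdot)\in U}\Big\{\int_{t_{i-1}}^{t_i}\ell\Big(f,g,\,y+\!\int_{t_{i-1}}^tx,\,x\Big)dt+\Lambda\Big|y'-y-\int_{t_{i-1}}^{t_i}x\Big|\Big\}.\tag{1}
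$$

**Lemma 2.** For bounded measurable data, $c_i$ is convex and $2\Lambda$-Lipschitz in each argument. Changing the data uniformly by $\delta$ changes $c_i$ by at most $C\delta/n$. Under Assumption 1, $-V(CLP)$ is the minimum of $\sum_ic_i(y_{i-1},y_i)$ subject to $y_0=0$.

**Proof.** The first two assertions follow from the properties of $\ell$. Every control in Lemma 1 gives states $y_i$ for which the last term of (1) vanishes. Conversely, take any states and any controls for the $n$ parts, and concatenate the controls. Removing the jumps of the state moves it by at most the sum of their sizes. The integral then changes by at most $\Lambda$ times that sum. ∎

From now until Theorem 2, time is an integer. Let $Y_0,\dots,Y_n$ be nonempty compact convex subsets of the unit ball of $\mathbb R^d$. An *$L$-chain* $c$ is a sequence of convex functions $c_t:Y_{t-1}\times Y_t\to\mathbb R$, each $L$-Lipschitz in each argument. For $I=[s,t]$, write $|I|=t-s$ and $\delta_I\varphi=\varphi_t-\varphi_s$, and let $\sum_I$ run over the stages $s+1,\dots,t$. Put

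$$
\begin{aligned}
A_I^c(y,y')&=\min\Big\{\sum\nolimits_Ic_i(y_{i-1},y_i):y_s=y,\ y_t=y'\Big\},\\
Z_I^c(p,p')&=\min_{y,y'}\{A_I^c(y,y')+p\cdot y-p'\cdot y'\},
\end{aligned}
$$

and $A^c=A^c_{[0,n]}$.

A *primal path* of $c$ is a sequence $\zeta=(y_t,a_t)$ with states $y_t\in Y_t$ and $a_t-a_{t-1}\ge c_t(y_{t-1},y_t)$. A *dual path* is a sequence $\xi=(p_t,b_t)$ with prices $|p_t|\le L$ and $b_t-b_{t-1}\le Z^c_{[t-1,t]}(p_{t-1},p_t)$. Paths of either kind form a convex set, and

$$
\delta_Ia\ge A_I^c(y_s,y_t),\qquad \delta_Ib\le Z_I^c(p_s,p_t).\tag{2}
$$

A path is *tight* on $I$ if equality holds. For arbitrary sequences $\xi$ and $\zeta$, define

$$
\Phi_t(\xi,\zeta)=b_t+p_t\cdot y_t-a_t .
$$

**Lemma 3. (Duality)**

(i) If $\xi$ is a dual path of $c'$ and $\zeta$ is a primal path of $c$, then $\delta_I\Phi(\xi,\zeta)\le\|A_I^{c'}-A_I^c\|$.

(ii) Tight primal paths exist with any given end states. Tight dual paths exist with any given end prices of norm at most $L$.

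(iii) For each tight primal path $\zeta$, the same chain has a dual path $\xi$ with $\Phi(\xi,\zeta)\equiv0$. Both paths are then tight on every subinterval.

**Proof.** Part (i) follows from (2), and tight primal paths exist by compactness.

In the minimization defining $Z_I^c$, give stage $i$ its own variables $(y_{i-1},z_i)$. At each interior node add the penalty

$$
L|y_i-z_i|=\max_{|p_i|\le L}p_i\cdot(y_i-z_i).
$$

By the Lipschitz condition the minimum is unchanged. The minimax theorem now supplies the interior prices in (ii).

Apply the same argument to $A_I^c$, penalizing the two end conditions as well. This gives $\xi$ with $\delta_I\Phi(\xi,\zeta)=0$. By (i) the sequence $\Phi(\xi,\zeta)$ is nonincreasing, hence constant, and a shift of $b$ makes it zero. Equality in (2) follows on every subinterval. ∎

Fix $\alpha\in(1/2,1)$ and $\nu=\nu(\alpha)\in(1/\alpha,2)$. For a real sequence $\varphi$ on an interval $J$, let

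$$
[\varphi]_J=\max_\pi\ m^{\alpha-1}\sum_{I\in\pi}|\delta_I\varphi|,\qquad
\operatorname{var}(\varphi;J)=\max_\pi\Big(\sum_{I\in\pi}|\delta_I\varphi|^\nu\Big)^{1/\nu}.
$$

Here $\pi$ runs over the partitions of $J$ into intervals, and $m$ is the number of intervals in $\pi$.

**Lemma 4.** With $C=C(\alpha)$, the following hold.

(i) If $\lambda,\lambda'\ge0$, $\delta_I\varphi\le\lambda(|I|/|J|)^\alpha$ for all $I\subset J$, and $\delta_J\varphi\ge-\lambda'$, then $[\varphi]_J\le2\lambda+\lambda'$.

(ii) For every partition, $\sum_{I\in\pi}\operatorname{var}(\varphi;I)\le Cm^{1-\alpha}[\varphi]_J$. In particular, $\operatorname{var}(\varphi;J)\le C[\varphi]_J$.

(iii) If $s$ is the left end of $I$, then
$$
\Big|\sum\nolimits_I(\varphi_t-\varphi_s)(M_t-M_{t-1})\Big|\le C\operatorname{var}(\varphi;I)\operatorname{var}(M;I).
$$
The same holds with $\varphi_{t-1}$ in place of $\varphi_t$.

**Proof.** For (i), concavity gives $\sum|\delta_I\varphi|=2\sum(\delta_I\varphi)^+-\delta_J\varphi\le2\lambda m^{1-\alpha}+\lambda'$.

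For (ii), refine each $I\in\pi$ by a partition attaining $\operatorname{var}(\varphi;I)$. Any $i$ of the resulting intervals belong to a partition of $J$ with at most $2i+1$ intervals. So the $i$-th largest absolute increment is at most $3[\varphi]_Ji^{-\alpha}$. Add the $m$ largest increments directly, and apply Hölder's inequality to the rest. The sum is at most

$$
3[\varphi]_J\Big(\sum_{i\le m}i^{-\alpha}+m^{1-1/\nu}\Big(\sum_{i>m}i^{-\alpha\nu}\Big)^{1/\nu}\Big)\le Cm^{1-\alpha}[\varphi]_J .
$$

Part (iii) is the Love–Young inequality [Young (1936)], which applies because $\nu<2$. ∎

## 3. A RANDOMIZED APPROXIMATION METHOD FOR EVALUATING (CLP)

Consider all chains consistent with the samples taken so far, together with their optimal states and prices. Where price differences pair weakly with state differences, the chain can be cut, and the pieces can be summed by sampling. Where they pair strongly, one dimension of the state can be removed. We treat the second case first.

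Let $G$ be a set of $L$-chains, let $J=[t_0,t_1]$ and $\lambda>0$, and suppose that

$$
\|A_I^c-A_I^{c'}\|\le\omega(I):=\lambda(|I|/|J|)^\alpha\qquad(c,c'\in G,\ I\subset J).\tag{3}
$$

Let $\zeta^0,\zeta^1$ be tight primal paths and $\xi^0,\xi^1$ tight dual paths of one chain $\bar c\in G$ on $J$, with

$$
\delta_J\Phi(\xi^i,\zeta^l)\ge-\lambda\qquad(i,l\in\{0,1\}).\tag{4}
$$

A superscript $\theta\in[0,1]$ denotes the convex combination with weights $1-\theta$ and $\theta$. Put

$$
v_t=y_t^1-y_t^0,\quad q_t=p_t^1-p_t^0,\quad D_t=q_t\cdot v_t,\quad D=|D_{t_0}|,\quad \eta=C_1\lambda/D,
$$

where $C_1$ is chosen below. Define

$$
\tilde Y_t=\{y\in Y_t:q_t\cdot(y-y_t^\eta)=0\},\qquad
P_t=\{p:|p-p_t^\eta|\le2L,\ (p-p_t^\eta)\cdot v_t=0\}.
$$

For any $L$-chain $c$, its *reduced chain* on the sets $\tilde Y_t$ and its *reduced value* are

$$
\tilde c_t(y,y')=\min_{z\in Y_t}\Big\{c_t(y,z)+\max_{p\in P_t}p\cdot(y'-z)\Big\},\qquad
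R(c)=A_J^{\tilde c}(y^\eta_{t_0},y^\eta_{t_1}).\tag{5}
$$

Then $\tilde c$ is a $3L$-chain. Its stage $\tilde c_t$ depends on $c$ only through $c_t$, and $\|\tilde c_t-\tilde c'_t\|\le\|c_t-c'_t\|$.

**Lemma 5. (Removing a dimension)** There are constants $C_1,C_2,C$, depending only on $\alpha$, with the following property. Suppose that (3) and (4) hold and $D\ge C_2\lambda$. Then $\tilde Y_t\ne\emptyset$ and $\dim\tilde Y_t<\dim Y_t$ for all $t\in J$. Moreover, let $c,c'\in G$. Let $\zeta'$ be a tight primal path of $c$ with the end states of $\zeta^0$, and $\xi'$ a tight dual path of $c'$ with the end prices of $\xi^0$. Then

$$
\delta_J\Phi(\xi',\zeta')\le R(c')-R(c)+C\lambda^2/D.\tag{6}
$$

**Proof.** By Lemma 3(i) and (4), each sequence $\Phi(\xi^\theta,\zeta^{\theta'})$ is nonincreasing and falls by at most $\lambda$ on $J$. Since $D_t$ is an alternating sum of four such sequences, $|D_t-D_{t_0}|\le2\lambda$. We take $C_2\ge\max\{4,2C_1\}$. Then $D_t$ has a constant sign $\sigma$, and $0<\eta\le1/2$. The hyperplane defining $\tilde Y_t$ contains $y_t^\eta$ and strictly separates $y_t^0$ from $y_t^1$. This proves the first assertion.

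*Step 1. Solutions of the reduced problems.* Let $\tilde\zeta=(\tilde y_t,\tilde a_t)$ be a tight primal path of $\tilde c'$ realizing $R(c')$. Let $z_t$ be the corresponding minimizers in (5), and let $\mu_tv_t$ be the orthogonal projection of $z_t-\tilde y_t$ on $\mathbb Rv_t$. The maximum in (5) equals

$$
p_t^\eta\cdot(\tilde y_t-z_t)+2L|z_t-\tilde y_t-\mu_tv_t|.
$$

For a dual path $\xi$ of $c'$, the increment of $\Phi(\xi,\tilde\zeta)$ at stage $t$ is therefore at most

$$
-(p_t-p_t^\eta)\cdot(z_t-\tilde y_t)-2L|z_t-\tilde y_t-\mu_tv_t|.
$$

Since $|p_t-p_t^\eta|\le2L$, every dual path $\xi$ of $c'$ on an interval $I\subset J$ satisfies

$$
\delta_I\Phi(\xi,\tilde\zeta)\le-\sum\nolimits_I\mu_t\,(p_t-p_t^\eta)\cdot v_t,
\qquad\text{while}\quad q_t\cdot(\tilde y_t-y_t^\eta)=0\ \text{ on }J.\tag{7}
$$

For the dual counterpart, apply the minimax theorem to the problem defining $R(c)$, and let $\tilde p_t\in P_t$, $t_0<t\le t_1$, be maximizers. The convex Lipschitz function

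$$
F(y)=\min_{z}\{c_{t_0+1}(y,z)-\tilde p_{t_0+1}\cdot z\}
$$

has a subgradient at $y_{t_0}^\eta$. Add a multiple of $q_{t_0}$ to its negative to obtain $\tilde p_{t_0}$ with $(\tilde p_{t_0}-p_{t_0}^\eta)\cdot v_{t_0}=0$. Then $y^\eta_{t_0}$ minimizes $F(y)+\tilde p_{t_0}\cdot y$ on $\tilde Y_{t_0}$. Define $\tilde\xi=(\tilde p_t,\tilde b_t)$ by

$$
\tilde b_t-\tilde b_{t-1}=\min_{y\in\tilde Y_{t-1},\,z\in Y_t}\{c_t(y,z)+\tilde p_{t-1}\cdot y-\tilde p_t\cdot z\}.
$$

By construction $R(c)=\delta_J(\tilde b+\tilde p\cdot y^\eta)$. The affine function defining $\tilde Y_{t-1}$ takes both signs on $Y_{t-1}$, so this constraint has a Lagrange multiplier $\mu'_t$. Hence every primal path $\zeta$ of $c$ on an interval $I\subset J$ satisfies

$$
\delta_I\Phi(\tilde\xi,\zeta)\le-\sum\nolimits_I\mu_t'\,q_{t-1}\cdot(y_{t-1}-y_{t-1}^\eta),
\qquad\text{while}\quad(\tilde p_t-p_t^\eta)\cdot v_t=0\ \text{ on }J.\tag{8}
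$$

*Step 2. Two quadratic estimates.* We claim that

$$
\delta_J\Phi(\xi',\tilde\zeta)\le C\lambda^2/D,\qquad\delta_J\Phi(\tilde\xi,\zeta')\le C\lambda^2/D.\tag{9}
$$

Until $C_1$ and $C_2$ are chosen, the constants $C$ do not depend on them. Put $M_t=\sigma\sum_{t_0<i\le t}\mu_i$ and

$$
\psi(\xi)=\sigma(p-p^\eta)\cdot v
=\sigma\big[\Phi(\xi,\zeta^1)-\Phi(\xi,\zeta^0)-\Phi(\xi^\eta,\zeta^1)+\Phi(\xi^\eta,\zeta^0)\big].
$$

For $I\subset J$, let $\xi^{\theta,I}$ be a tight dual path of $c'$ on $I$ whose end prices agree with those of $\xi^\theta$. We take $\xi^{0,J}=\xi'$. By (2) and (3),

$$
\delta_Ib^{\theta,I}\ge\delta_Ib^\theta-\omega(I).\tag{10}
$$

Thus $\delta_I\Phi(\xi^{\theta,I},\zeta^l)\ge-2\lambda$ for $l=0,1$. Lemmas 3(i) and 4(i),(ii), applied on $I$, give $\operatorname{var}(\psi(\xi^{\theta,I});I)\le C\lambda$. At the left end of $I$, the sequence $\psi(\xi^{\theta,I})$ is within $2\lambda$ of $(\theta-\eta)D$. Therefore (7) and Lemma 4(iii) yield

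$$
\delta_I\Phi(\xi^{\theta,I},\tilde\zeta)\le-(\theta-\eta)D\,\delta_IM+C\lambda\operatorname{var}(M;I).\tag{11}
$$

We next use (11) to bound $M$. Put $e=-\Phi(\xi^\eta,\tilde\zeta)$. The equality in (7) gives

$$
\Phi(\xi^\theta,\tilde\zeta)=-e+\varphi^\theta,\qquad
\varphi^\theta=\Phi(\xi^\theta,\zeta^\eta)-\Phi(\xi^\eta,\zeta^\eta).
$$

Here $\varphi^\eta=0$, and each $\varphi^\theta$ has total variation at most $2\lambda$. Since $\xi^0$ is tight, (3) gives $\delta_J\Phi(\xi',\tilde\zeta)\le-\delta_Je+3\lambda$. We may therefore assume that $\delta_Je\le3\lambda$, since otherwise the first claim in (9) is immediate. By (10) and (11),

$$
(\theta-\eta)D\,\delta_IM\le\delta_Ie+|\delta_I\varphi^\theta|+\omega(I)+C\lambda\operatorname{var}(M;I).
$$

Sum this over a partition of $J$ into $m$ intervals, taking $\theta=1$ where $\delta_IM>0$ and $\theta=\eta$ elsewhere. The increments of $e$ telescope, and Lemma 4(ii) gives

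$$
\frac D2\sum_{I\in\pi}(\delta_IM)^+\le C\lambda\,m^{1-\alpha}\,(1+[M]_J).
$$

Since $\sum|\delta_IM|=2\sum(\delta_IM)^+-\delta_JM$, it follows that $[M]_J\le C(\lambda/D)(1+[M]_J)+(-\delta_JM)^+$. For large $C_2$ we can absorb the term with $[M]_J$ on the right:

$$
[M]_J\le C\lambda/D+2(-\delta_JM)^+.\tag{12}
$$

Now use (11) with $I=J$ and $\theta=0$, and insert (12):

$$
\delta_J\Phi(\xi',\tilde\zeta)\le C_1\lambda\,\delta_JM+C\lambda(-\delta_JM)^++C\lambda^2/D.
$$

Choose $C_1$ at least as large as this $C$, and then choose $C_2$. If $\delta_JM\le0$, the first two terms have a nonpositive sum. If $\delta_JM>0$, then $\delta_JM\le[M]_J\le C\lambda/D$ by (12). This proves the first claim in (9).

The second claim follows by the same argument with the two arguments of $\Phi$ exchanged. Use (8) in place of (7), and put

$$
M_t=\sigma\sum_{t_0<i\le t}\mu_i',\quad \psi(\zeta)=\sigma q\cdot(y-y^\eta),\quad e=-\Phi(\tilde\xi,\zeta^\eta),\quad\varphi^\theta=\Phi(\xi^\eta,\zeta^\theta)-\Phi(\xi^\eta,\zeta^\eta).
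$$

The comparison paths $\zeta^{\theta,I}$ are tight primal paths of $c$ with the end states of $\zeta^\theta$ on $I$. Inequality (10) becomes $\delta_Ia^{\theta,I}\le\delta_Ia^\theta+\omega(I)$, and the second form of Lemma 4(iii) is used.

*Step 3. Conclusion.* At both ends of $J$ we have $\tilde y=y^0+\eta v$ and $\tilde p\cdot y^0=\tilde p\cdot y^\eta-\eta\,p^\eta\cdot v$. Hence

$$
\delta_J\Phi(\xi',\tilde\zeta)+\delta_J\Phi(\tilde\xi,\zeta')=\delta_J\Phi(\xi',\zeta')-R(c')+R(c)-\eta^2(D_{t_1}-D_{t_0}).
$$

The last term has absolute value at most $2\eta^2\lambda\le C_1\lambda^2/D$. So (9) implies (6). ∎

We now combine this reduction with cutting. Let $\rho\ge4$ be a power of $4$, and let $k=\rho^{s_0}$, where $s_0\ge7$ is a sufficiently large integer depending only on $\alpha$. Suppose that $k$ divides $n$. Call the $\rho$ equal parts of $[0,n]$ *blocks*, and its $k$ equal parts *cells*.

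**Lemma 6. (Decomposition)** Let $L,\Omega\ge1$, and let $G$ be a nonempty set of $L$-chains such that

$$
\|A_I^c-A_I^{c'}\|\le\Omega(|I|/n)^\alpha\qquad(c,c'\in G,\ I\subset[0,n]).\tag{13}
$$

Then one can choose, depending on $G$ but not on a particular member:

(i) a family $\mathcal R$ of at most $(kL)^{C(d)}$ reduced values (5), each on one cell and satisfying the hypotheses of Lemma 5;

(ii) for each $\mathbf z\in Y_0\times Y_n$, a sum $S_{\mathbf z}(c)$ with one term per block, each term being zero or a function of $A_I^c$ for one subinterval $I$ of that block, $1$-Lipschitz in the supremum norm;

such that, for all $c,c'\in G$,

$$
|A^{c'}(\mathbf z)-A^c(\mathbf z)|\le|S_{\mathbf z}(c')-S_{\mathbf z}(c)|+k\max_{R\in\mathcal R}|R(c')-R(c)|+C(\alpha)\,\Omega\rho^{-2}.\tag{14}
$$

If all $Y_t$ are points, then $\mathcal R$ is empty and the maximum is read as $0$.

**Proof.** Divide all costs and prices by $\Omega$, so that (13) holds with $\Omega=1$. Lemmas 3 and 5 are then used with $L/\Omega\le L$ in place of $L$.

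Fix $\bar c\in G$. Take nets of mesh $1/(k^2L)$ in each $Y_t$ and in the ball of prices. For each cell, and each choice of four end states and four end prices from the nets, fix corresponding tight paths $\zeta^0,\zeta^1,\xi^0,\xi^1$ of $\bar c$. For each $\lambda=2^ik^{-\alpha}\le1$, $i\ge0$, put the resulting reduced value in $\mathcal R$ whenever (4) holds and $D\ge C_2\lambda$. Condition (3) holds automatically. This gives (i). If all $Y_t$ are points, then $D=0$ always, so $\mathcal R=\emptyset$.

Fix $\mathbf z$. For each $w\in G$, choose a tight primal path $\zeta^w$ with ends $\mathbf z$, and a dual path $\xi^w$ as in Lemma 3(iii). Write $\Phi(w,w')=\Phi(\xi^w,\zeta^{w'})$, and let $\bar y,\bar p$ be the states and prices chosen for $\bar c$. Then

$$
\delta_{[0,n]}\Phi(w,w')=A^w(\mathbf z)-A^{w'}(\mathbf z),\qquad\operatorname{var}(\Phi(w,w');[0,n])\le C,\tag{15}
$$

the second statement following from Lemmas 3(i) and 4. Since $\Phi(w,w)=0$, we have

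$$
\begin{aligned}
Q(w,w')&:=\Phi(w,w')+\Phi(w',w)=-(p^w-p^{w'})\cdot(y^w-y^{w'}),\\
\Pi(w,w')&:=\Phi(w,w')-\Phi(w,\bar c)-\Phi(\bar c,w')=(p^w-\bar p)\cdot(y^{w'}-\bar y).
\end{aligned}
$$

Put $\tau=\rho^{-3}$. Call $t$ a *cut point* if $|\Pi_t(w,w')|\le16\tau$ for all $w,w'\in G$.

*Step 1. Intervals between cut points.* In each block, consider the cell endpoints that are cut points. If there are at least two, let $I=[s,t]$ run from the first to the last. With $\|z\|_t=\sup_{w\in G}|(p_t^w-\bar p_t)\cdot z|$, put

$$
h_I(c)=\min_{y,y'}\big\{A_I^c(y,y')+\bar p_s\cdot y-\bar p_t\cdot y'+\|y-\bar y_s\|_s+\|y'-\bar y_t\|_t\big\}.\tag{16}
$$

Let $S_{\mathbf z}$ be the sum of these terms. This gives (ii). Inserting $(y_s^c,y_t^c)$ in (16), and separately using (2) for $\xi^{c'}$, we get

$$
h_I(c)\le\delta_I(a^c-\bar p\cdot y^c)+32\tau,\qquad
h_I(c')\ge\delta_I\big(b^{c'}+(p^{c'}-\bar p)\cdot\bar y\big).
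$$

Subtraction gives $h_I(c')-h_I(c)\ge\delta_I\Phi(c',c)-\delta_I\Pi(c',c)-32\tau$. Hence

$$
\delta_I\Phi(c',c)\le h_I(c')-h_I(c)+64\tau.\tag{17}
$$

Every cell outside these intervals has an endpoint that is not a cut point.

*Step 2. A few chains account for all other points.* We find $W\subset G$, with $|W|\le6\rho^7+1$, such that for each $t$ that is not a cut point,

$$
|(p_t^{w_1}-p_t^{w_2})\cdot(y_t^{w_3}-y_t^{w_4})|>\tau\quad\text{for some }w_1,\dots,w_4\in W.\tag{18}
$$

Put $\bar c$ in $W$, and divide $[0,n]$ into $\rho^7$ equal pieces. Within one piece, each $\Phi(w,w')$ can increase by at most $\rho^{-7\alpha}\le\tau/2$, and each $Q(w,w')$ by at most $\tau$.

Take the last time in the piece, if there is one, at which some pair has $Q>2\tau$. Add that pair to $W$. It has $Q>\tau$ at that time and at all earlier times of the piece. Likewise add a pair with $Q<-2\tau$ at the first time that one exists. It has $Q<-\tau$ from that time to the end of the piece.

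At the times not yet covered, all pairs have $|Q|\le2\tau$. Between two such times, $\delta\Phi(w,w')=\delta Q(w,w')-\delta\Phi(w',w)$ shows that $|\delta\Phi|\le5\tau$, and so $|\delta\Pi|\le15\tau$. If one of these times is not a cut point, add a pair with $|\Pi|>16\tau$ there. That pair has $|\Pi|>\tau$ at all of them. This proves (18).

*Step 3. The remaining cells.* Fix $c,c'\in G$. For a cell $J$, put

$$
\lambda_J=k^{-\alpha}+\max\{|\delta_J\Phi(w,w')|:w,w'\in W\cup\{c,c'\}\}.
$$

By (15) and $\alpha\nu>1$, we have $\sum_J\lambda_J^\nu\le C\rho^{14}$. Let $J$ be a cell outside the intervals of Step 1.

Case 1: $\lambda_J>k^{-\alpha/2}$. By Lemma 3(i),

$$
\delta_J\Phi(c',c)\le k^{-\alpha}\le\lambda_J^\nu\,k^{-\alpha(2-\nu)/2}.
$$

Case 2: $\lambda_J\le k^{-\alpha/2}$. Expand (18) about $p^{c'}$ and $y^c$. This gives $w,w'\in W$ such that

$$
|(p^w-p^{c'})\cdot(y^{w'}-y^c)|>\tau/4
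$$

at one end of $J$. The values of this product at the two ends differ by at most $4\lambda_J$.

Round the end data of $\xi^{c'},\xi^w,\zeta^c,\zeta^{w'}$ on $J$ to the nets. Let $\xi^0,\xi^1,\zeta^0,\zeta^1$ be the corresponding paths of $\bar c$. All these paths are tight on $J$. So rounding changes each increment $\delta_J\Phi$ by at most $Ck^{-2}$, and passing to $\bar c$ changes it by at most $2k^{-\alpha}$. Thus (4) holds with some $\lambda=2^ik^{-\alpha}\le C\lambda_J$. For $s_0$ large, $\lambda\le1$ and

$$
D\ge\tau/4-4\lambda_J-Ck^{-2}\ge\tau/8\ge C_2\lambda .
$$

The corresponding $R$ therefore belongs to $\mathcal R$. The left side of (6) differs from $\delta_J\Phi(c',c)$ only by rounding, hence by at most $Ck^{-2}\le C\lambda_J^2$. Lemma 5 gives

$$
\delta_J\Phi(c',c)\le R(c')-R(c)+C\lambda_J^2/\tau\le R(c')-R(c)+C\rho^3\lambda_J^\nu\,k^{-\alpha(2-\nu)/2}.
$$

Add the bounds from the two cases and from (17). The error terms total at most

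$$
64\rho^{-2}+C\rho^{17}k^{-\alpha(2-\nu)/2}\le C\rho^{-2}
$$

for $s_0$ large. By (15), this bounds $A^{c'}(\mathbf z)-A^c(\mathbf z)$ as required. Exchanging $c$ and $c'$ proves (14). ∎

We can now describe the method. The sets $Y_t$ and an $L$-chain $c^\circ$ are known. The unknown $L$-chain $c$ satisfies $\|c_t-c_t^\circ\|\le1$ for all $t$, and *reading stage $t$* reveals $c_t$. Given $u>0$, we want $A^c$ within $un^\alpha$.

Let $n$ be a power of $2$, let $n\le X$ and $1\le L\le X$, and let $0<\varepsilon\le1$. Take $\rho$ to be the largest power of $4$ not exceeding $X^{\varepsilon/(20s_0)}$. Then $k\le X^{\varepsilon/20}$. The algorithm is defined by induction on a bound $j$ for the dimensions of the $Y_t$, and for fixed $j$ by recursion on $n$. Its random choices, together called the *seed*, do not depend on the sets or the chains. The seed alone determines which stages are read, so one seed can serve many chains at once.

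**Algorithm 1.**

Step 1. If $u\le k$, read every stage and return $A^c$. Otherwise, if $n\le k$, return $A^{c^\circ}$.

Step 2. On every dyadic interval $I$ with $|I|\le n/\rho$, call Algorithm 1 with parameter $u$, obtaining $\hat A_I$. Let $G$ be the set of $L$-chains $c'$ with $\|A_I^{c'}-\hat A_I\|\le u|I|^\alpha$ for all these $I$. Form $\mathcal R$ and the sums $S_{\mathbf z}$ of Lemma 6 with $\Omega=6\rho un^\alpha$. Let $\mathbf z$ range over a net of mesh $1/(40L)$ in $Y_0\times Y_n$.

Step 3. For each block and each $l=0,\dots,\log_4\rho$, draw an independent $\chi_l\in\{0,1\}$ with mean $4^{-l}$. If $\chi_l=1$, call Algorithm 1 with parameter $2^{-l}u$ on all dyadic subintervals of the block. Estimate the function $A_I^c$ in (16) by joining these estimates over the maximal dyadic subintervals of $I$ and minimizing over the intermediate states. Let $h^{(l)}$ be the resulting value of (16), or $0$ if the block has no term. Put

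$$
\hat S_{\mathbf z}=\sum_{\text{blocks}}\Big(h^{(0)}+\sum_{l\ge1}4^l\chi_l\,(h^{(l)}-h^{(l-1)})\Big).
$$

Step 4. If $j\ge1$, draw for each cell one seed of the algorithm for dimension $j-1$, with parameters $u/k^2$, $\varepsilon/4$ and $3X$. Read the stages it selects. Use this seed to compute an estimate $\hat R$ of $R(c)$ for every $R\in\mathcal R$ on that cell, taking the reduction of $c^\circ$ as the known chain.

Step 5. Return $A^{c'}$ for any $c'\in G$ that satisfies $|S_{\mathbf z}(c')-\hat S_{\mathbf z}|\le un^\alpha/10$ on the net and $|R(c')-\hat R|\le un^\alpha/k^2$ for all $R\in\mathcal R$. If there is none, return $A^{c^\circ}$.

All calls use independent randomness, apart from the shared seeds of Step 4. The stages selected in Steps 3 and 4 are read even if $G$ is empty.

**Theorem 1.** Fix $d$, $\alpha\in(1/2,1)$, $\varepsilon\in(0,1]$ and $\kappa>0$, and let $X$ be sufficiently large in terms of these. Let $n\le X$ be a power of $2$, $1\le L\le X$ and $u>0$. For every $L$-chain $c$ with $\|c_t-c_t^\circ\|\le1$ for all $t$, Algorithm 1 reads at most $X^\varepsilon n/u^2$ stages in expectation. With probability at least $1-X^{-\kappa}$, its output satisfies

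$$
\|\hat A-A^c\|\le un^\alpha .
$$

**Proof.** We use induction on $j=0,\dots,d$. When $j=0$, Step 4 is absent and no induction hypothesis is needed. For fixed $j$, each recursive call divides $n$ by at least $\rho$. The depth of the recursion is therefore at most a constant $H=H(\alpha,\varepsilon)$.

*Cost.* Let $\Gamma(n)$ be the least number such that every call with length $n'\le n$ and parameter $u$ reads at most $\Gamma(n)n'/u^2$ stages in expectation. A call ending at Step 1 needs only the factor $k^2\le X^{\varepsilon/2}$.

There are $O(\log X)$ dyadic lengths and $O(\log X)$ values of $l$. In Step 3, the probability $4^{-l}$ cancels the factor $4^l$ caused by the smaller parameter. By induction, Step 4 contributes at most $(3X)^{\varepsilon/4}k^4\le X^{\varepsilon/2}$. Hence

$$
\Gamma(n)\le C(\log X)^2\,\Gamma(n/\rho)+X^{\varepsilon/2}.
$$

After at most $H$ iterations, this gives $\Gamma(n)\le X^\varepsilon$ for large $X$.

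*Accuracy.* Step 1 is correct, since in its second case $\|A^{c^\circ}-A^c\|\le n\le u$. Otherwise $k$ divides $n$. Suppose that the calls in Step 2 succeed, so that $c\in G$.

Every interval is a union of at most $\rho$ dyadic intervals of length $n/\rho$ and at most two of each smaller length. Errors add when intervals are joined, and $2/(1-2^{-\alpha})<7$. Thus two members of $G$ differ on $I$ by at most $2(\rho+7)u|I|^\alpha\le6\rho u|I|^\alpha$. This is (13).

Condition on Step 2, which fixes $\mathcal R$ and all $S_{\mathbf z}$. Imagine that every possible call of Step 3 has been run, independently of the $\chi_l$. Condition on their results as well, and suppose that they succeed. Then $h^{(l)}$ has error at most

$$
\Delta_l=7\cdot2^{-l}u(n/\rho)^\alpha .
$$

By telescoping, the mean of $\hat S_{\mathbf z}$ is within $\sqrt\rho\,\Delta_0$ of $S_{\mathbf z}(c)$. Its $\rho\log_4\rho$ random terms are independent. Each is bounded by $3\sqrt\rho\,\Delta_0$ and has variance at most $9\Delta_0^2$. For any fixed $\kappa'$, Bernstein's inequality gives, with probability at least $1-X^{-\kappa'}$,

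$$
|\hat S_{\mathbf z}-S_{\mathbf z}(c)|\le C_{\kappa'}\,\rho^{1/2-\alpha}(\log X)\,un^\alpha\le un^\alpha/10 .
$$

The last inequality holds for large $X$, because $\alpha>1/2$ and $\rho$ grows like a positive power of $X$.

Each reduced chain is a $3L$-chain of dimension at most $j-1$, and its stages are within $1$ of those of the reduction of $c^\circ$. By induction, $|\hat R-R(c)|\le un^\alpha/k^2$ with probability at least $1-X^{-\kappa'}$.

If all these events occur, then $c$ passes Step 5, so some $c'$ is returned. By (14) and the mesh of the net,

$$
\|A^{c'}-A^c\|\le\Big(\frac2{10}+\frac2k+\frac C\rho+\frac1{10}\Big)un^\alpha\le un^\alpha .
$$

*Failure probability.* One call involves at most $X^2$ possible recursive calls and at most $X^C$ other events, with $C=C(d)$. A union bound over the recursion gives failure probability at most $X^{2H+C+1-\kappa'}$. Neither $H$ nor $C$ depends on $\kappa'$, so we may take $\kappa'=\kappa+2H+C+1$. ∎

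We now return to continuous time.

**Theorem 2.** Fix $T,r>0$ and matrices $B,K$ satisfying Assumption 1(1), and let the data range over Assumption 1(2). For every $\varepsilon>0$ there are constants $C$ and $C_\varepsilon$, independent of $N$, such that

$$
C^{-1}N^{-r}\le e^{\rm det}(N)\le CN^{-r},\qquad
C^{-1}N^{-r-1/2}\le e^{\rm ran}(N)\le C_\varepsilon N^{-r-1/2+\varepsilon}.
$$

The upper bounds are attained with nonadaptive evaluation points. The lower bounds hold also for adaptive methods.

**Proof.** *Upper bounds.* It suffices to use $O(N)$ evaluations and to treat large $N$. Let $n$ be the least power of $2$ with $n\ge N^{1+1/(2r)}$. Interpolate the data by piecewise polynomials of degree $\lceil r\rceil-1$, once on $N$ equal subintervals and once on $n$. The uniform errors are $O(N^{-r})$ and $O(n^{-r})=O(N^{-r-1/2})$, respectively.

Let $c^\circ$ and $c$ be the $n$-stage chains (1) of the coarse and the fine interpolant. The whole of $c^\circ$ costs $O(N)$ evaluations, and each stage of $c$ costs $O(1)$. By Lemma 2, $c^\circ$ determines $V(CLP)$ within $O(N^{-r})$, which proves the deterministic bound. Likewise $c$ determines it within $O(N^{-r-1/2})$, and $\|c_i-c_i^\circ\|\le CN^{-r}/n$.

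Divide the costs by $CN^{-r}/n$ and scale the states into the unit ball. Theorem 1 then applies with $X$ a constant multiple of $nN^r$, which is polynomial in $N$. Use it with an exponent $\varepsilon'$ and $u=(X^{\varepsilon'}n/N)^{1/2}$. At most $N$ stages are read in expectation. In the original units, the error on success is at most

$$
CN^{-r}n^{-1}\,un^\alpha=CN^{-r-1/2}X^{\varepsilon'/2}n^{\alpha-1/2}.
$$

This is $O(N^{-r-1/2+\varepsilon})$ when $\varepsilon'$ and $\alpha-1/2$ are small enough.

Condition the seed on selecting at most $2N$ stages. By Markov's inequality, this at most doubles the failure probability. Finally, project the estimate of $V(CLP)$ onto $[0,dET]$, which contains the true value. With $\kappa$ large, failures contribute $O(N^{-2r-1})$ to the mean square error.

*Lower bounds.* Let all components of $g$ equal $1$, and let $f=(\varphi,-1,\dots,-1)$ with $0\le\varphi\le(1+ET\gamma)^{-1}$. Given a feasible $x$, set its coordinates $2,\dots,d$ to zero. This gains $\int_0^T\sum_{j\ge2}x_j$ and creates a violation of at most $\gamma$ times that amount. The repair in Lemma 1 loses no more than was gained. So only the first coordinate need be used.

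By the comparison theorem for differential inequalities, the feasible controls of this kind have a pointwise greatest member. It is the solution of

$$
x^*(t)=\min_{i:\,B_{i1}>0}\frac{1+K_{i1}\int_0^tx^*}{B_{i1}} .
$$

Thus $V(CLP)=\int_0^T\varphi x^*$, where $x^*$ is continuous, positive and independent of $\varphi$.

The argument of [Bakhvalov (1959)] now applies. Take $2N$ nonnegative bumps with disjoint supports and equal weighted integrals of order $N^{-r-1}$, scaled so that every subsum is an admissible $\varphi$. Any $N$ evaluations leave at least $N$ bumps unseen, which gives the deterministic bound. If the bumps are included by independent fair coins, the conditional variance of the value is at least $C^{-1}N\cdot N^{-2r-2}$. This gives the randomized bound. ∎

The condition $K\ge0$ cannot simply be dropped.

**Theorem 3.** For $(SP)$ with $\beta>0$, $\gamma<0$, $f\equiv1$ and positive $g\in H^r$, we have $e^{\rm ran}(N)\ge C^{-1}N^{-r}$.

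**Proof.** Take a smooth nondecreasing function $y_0$ with $y_0(0)=0$, $y_0'(0)>0$ and $y_0\equiv a$ on $[T/2,T]$. Scale it so that $g_0=\beta y_0'+|\gamma|y_0$ lies in $\frac12H^r$. Then $g_0>0$. With $y(t)=\int_0^tx$, the problem is to maximize $y(T)$ subject to $y'\ge0$ and $\beta y'+|\gamma|y\le g$. For $g=g_0$, comparison shows that the value is $a$.

Choose $4N$ nonnegative bumps in $\frac12H^r$ with disjoint supports in $[T/2,T]$ and a common height $\delta<|\gamma|a$ of order $N^{-r}$. Subtract one of them from $g_0$. At its peak, every feasible $y$ satisfies $y\le a-\delta/|\gamma|$. Afterwards $\beta y'\le|\gamma|(a-y)$. So the value is at most $a-(\delta/|\gamma|)e^{-|\gamma|T/\beta}$.

For any method using $N$ evaluations, some bump is missed with probability at least $3/4$ when the input is $g_0$. On that event the method gives the same answer with and without this bump. Its root-mean-square error is therefore at least $C^{-1}\delta$ on one of the two inputs. ∎

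**Remarks:**

(1) After Lemma 1, the upper bound uses only the convexity and Lipschitz properties of $\ell$. It therefore holds for any problem of minimizing $\int_0^T\ell(\phi(t),y,y')\,dt$ subject to $y(0)=0$ and $y'\in U$. Here $U\subset\mathbb R^d$ is compact and convex, and the components of $\phi$ lie in $H^r$. The known continuous function $\ell$ must be convex in $(y,y')$ and uniformly Lipschitz in $(\phi,y)$.

(2) The condition $\alpha>1/2$ is used for two different purposes. It makes sampling errors cancel in Step 3 of the algorithm, and it makes Young's inequality available in Lemma 5. The two thresholds coincide, which is why removing a dimension costs nothing in the exponent.

(3) Algorithm 1 searches over sets of chains and is not proposed as a practical solver. We do not know whether the same rate can be reached with nearly linear arithmetic, or whether the factor $N^\varepsilon$ can be removed.

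**Example 1.** Let $T=1$, and let $\phi\in H^1$ be nonnegative. Consider

$$
\text{maximize}\ \int_0^1\Big(x_2-\frac{1-t}2\,x_1\Big)dt\quad\text{subject to}\quad x_1\le1,\quad x_2\le\int_0^tx_1,\quad x_2\le\phi,\quad x\ge0 .
$$

Assumption 1 holds. With $y(t)=\int_0^tx_1$, the best choice is $x_2=\min\{y,\phi\}$, so

$$
V(CLP)=\frac12\int_0^1\phi\,dt-\frac12\min\Big\{\int_0^1|y-\phi|\,dt:\ y(0)=0,\ 0\le y'\le1\Big\}.
$$

Between neighboring points of an $N$-point sample, $y$ can move by order $1/N$. This is the same order as the uncertainty in $\phi$, so a fitted trajectory can follow the sampling errors. Nevertheless, Theorem 2 determines the value from $N$ evaluations with error $O(N^{-3/2+\varepsilon})$, uniformly in $\phi$.

## REFERENCES

1. Bakhvalov, N. S. (1959). On the approximate calculation of multiple integrals. English translation in *Journal of Complexity*, 31 (2015), pp. 502-516.
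2. Bampou, D. and Kuhn, D. (2012). Polynomial approximations for continuous linear programs, *SIAM Journal on Optimization*, 22, pp. 628-648.
3. Bellman, R. (1957). *Dynamic Programming*, Princeton University Press, Princeton, N. J.
4. Buie, R. N. and Abrham, J. (1973). Numerical solutions to continuous linear programming problems, *Zeitschrift für Operations Research*, 17, pp. 107-117.
5. Giles, M. B. (2008). Multilevel Monte Carlo path simulation, *Operations Research*, 56, pp. 607-617.
6. Heinrich, S. and Milla, B. (2008). The randomized complexity of initial value problems, *Journal of Complexity*, 24, pp. 77-88.
7. Javeed, A. and Milz, J. (2026). Sampling error in time-discretized stochastic optimal control, arXiv:2611.31632.
8. Kacewicz, B. (2006). Almost optimal solution of initial-value problems by randomized and quantum algorithms, *Journal of Complexity*, 22, pp. 676-690.
9. Levinson, N. (1966). A class of continuous linear programming problems, *Journal of Mathematical Analysis and Applications*, 16, pp. 73-83.
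10. Newman, I. (2002). Testing membership in languages that have small width branching programs, *SIAM Journal on Computing*, 31, pp. 1557-1570.
11. Novak, E. (1988). *Deterministic and Stochastic Error Bounds in Numerical Analysis*, Lecture Notes in Mathematics 1349, Springer, Berlin.
12. Rhee, C.-H. and Glynn, P. W. (2015). Unbiased estimation with square root convergence for SDE models, *Operations Research*, 63, pp. 1026-1043.
13. Syed, Y. and Wang, G. (2023). Optimal randomized multilevel Monte Carlo for repeatedly nested expectations, *Proceedings of the 40th International Conference on Machine Learning*, PMLR 202; arXiv:2301.04095.
14. Tyndall, W. F. (1965). A duality theorem for a class of continuous linear programming problems, *SIAM Journal on Applied Mathematics*, 13, pp. 644-666.
15. Wen, C. F. (2009). An improved recurrence method for simple continuous linear programs, *International Journal of Operations Research*, 6(2), pp. 64-72.
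16. Wen, C. F., Lur, Y. Y. and Wu, Y. K. (2010). A recurrence method for a special class of continuous time linear programming problems, *Journal of Global Optimization*, 47, pp. 83-106.
17. Wen, C. F., Wu, Y. K. and Lur, Y. Y. (2009). A recurrence method for simple continuous linear programming problems, *Journal of the Chinese Institute of Industrial Engineers*, 26, pp. 147-155.
18. Young, L. C. (1936). An inequality of the Hölder type, connected with Stieltjes integration, *Acta Mathematica*, 67, pp. 251-282.
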